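\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dy}{d_{\mathsf{Y}}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathsf{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\VEC}{\mathsf{vec}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The exact noise level and a shorter burn-in\\ for least squares with dependent data}
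\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ordinary least squares on $\beta$-mixing data that may be misspecified, nonstationary and heavy-tailed. Existing finite-sample bounds match the Central Limit Theorem up to a constant factor, once the sample size exceeds the product of the mixing time and the dimension. We improve both the bound and the burn-in. The $(1-\delta)$-quantile of the excess risk is at most $1+\e$ times that of the Gaussian model with the exact noise covariance, and under two further conditions a matching lower bound holds. In the burn-in, the product of mixing time and dimension is replaced by second order statistics of the empirical covariance matrix, plus the mixing time multiplied by the logarithm of the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Central Limit Theorem (CLT) makes a precise prediction about ordinary least squares (OLS): $n$ times the excess risk should be distributed like the squared norm of a Gaussian vector, whose covariance is that of the interaction between noise and covariates. For independent samples there are good finite-sample counterparts of this prediction \citep{hsu,oliveira,mourtada}. For dependent samples, martingale methods apply when the linear model is correct \citep{simchowitz,little}, but not when it is misspecified.

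\citet{noise} treated the misspecified case for $\beta$-mixing data. They cut the sample into blocks of length $k$, comparable to the mixing time, and proved that with probability $1-\delta$
\begin{equation}\label{eq:old}
 \textnormal{Excess Risk (OLS)}\le \frac{c_1\big(\tr\Sigma+\opnorm{\Sigma}\log(1/\delta)\big)}{n},
\end{equation}
where $\Sigma$ is the noise covariance computed within blocks. Thus the mixing time does not multiply the rate. Two gaps remain. First, the constant in front of $\tr\Sigma$ is at best $2$, and the authors leave open whether it can approach $1$. Second, for $d$-dimensional covariates \eqref{eq:old} requires $n\gtrsim kd$. The trajectory must be at least $d$ mixing times long, even if only one of its coordinates is slow. Both gaps persist in the later extension to general hypothesis classes \citep{sharp}.

\subsection{Contributions}

We address both gaps by comparing each of the two terms in the OLS error with its Gaussian counterpart.

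For the noise term, the constant $2$ in \eqref{eq:old} turns out to be unimprovable, because $\Sigma$ ignores correlations between neighboring blocks. The right object is the covariance $\Gamma$ of the entire noise sum, which does not depend on any blocking. We prove a dimension-free Fuk--Nagaev inequality whose leading term is the Gaussian quantile itself (Theorem~\ref{thm:indep}). We carry it over to dependent data by setting aside a sparse, randomly chosen family of blocks (Theorem~\ref{thm:walk}). This needs neither stationarity nor any balance between blocks.

For the empirical covariance matrix, a stationary block of $k$ whitened samples can exceed its mean by a great deal, but it can fall short of its mean by at most $kI_d$. A recent one-sided comparison theorem of \citet{tropp} needs only the latter bound. As a result, the block length enters the burn-in multiplied by $\log d$ instead of $d$.

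\paragraph{Informal version of Theorem~\ref{thm:main}.}
\textit{Let $q_\delta(\Gamma)$ be the $(1-\delta)$-quantile of the norm of a $N(0,\Gamma)$ vector. After a burn-in, with probability at least $1-\delta$,}
\begin{equation}\label{eq:informal}
 \textnormal{Excess Risk (OLS)}\le(1+\e)\frac{q_\delta(\Gamma)^2}{n}
 \le(1+\e)\frac{\Big(\sqrt{\tr\Gamma}+\sqrt{2\opnorm{\Gamma}\log(1/\delta)}\Big)^2}{n}.
\end{equation}
\textit{The first bound cannot be improved on any instance that meets two further conditions. For fixed $\e$, the burn-in for the design is $n\gtrsim w^2+(\nu^2+k)\log(d/\delta)$, where $w$ and $\nu$ depend only on the covariances of the matrices $X_iX_i^\T$.}

\paragraph{Applicability.}
The theorem applies to the classes of processes considered by \citet{noise}. It needs only $s>2$ moments of the noise interaction, in place of $s\ge4$. The gain in burn-in is largest when the data have several time scales. For autoregressive covariates with relaxation times $t_1,\dots,t_d$ and nonlinear targets, the burn-in drops from $d\max_l t_l$ to $\sum_l t_l+(\max_l t_l)\log^2d$ (Proposition~\ref{prop:ar}).

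\paragraph{Outline.}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the main theorem and compares it with earlier work. Section~\ref{sec:overview} presents the results from which it follows, and Section~\ref{sec:summary} concludes. The remaining proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\opnorm{\cdot}$ for the Frobenius and operator norms. The map $\VEC$ turns a matrix into a vector. For a random vector $T$, set $\|T\|_{L^p}\triangleq(\E\|T\|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim$ hides such a constant. Throughout, $\delta\in(0,1/2]$ and $L\triangleq\log(1/\delta)\ge\log2$. For $A\succeq0$, $G_A\sim N(0,A)$ and $p\in(0,1)$, define
\begin{equation}
 q_p(A)\triangleq\min\{t\ge0:\Pr(\|G_A\|>t)\le p\},\qquad
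 r_p(A)\triangleq\sqrt{\tr A+\opnorm{A}\log(1/p)}.
\end{equation}
The quantities $q_\delta(A)$ and $r_\delta(A)$ agree up to universal constants (Lemma~\ref{lem:gauss}).

\paragraph{Problem Formulation.}
We observe square integrable pairs $Z_i=(X_i,Y_i)\in\R^d\times\R^{\dy}$ for $i\in[n]=\{1,\dots,n\}$. Assume $\Sigma_X\triangleq\frac1n\sum_i\E X_iX_i^\T\succ0$, and let $M_\star$ minimize the risk $\frac1n\sum_i\E\|Y_i-MX_i\|^2$ over $M\in\R^{\dy\times d}$. The OLS estimator $\widehat M$ is any minimizer of $\sum_i\|Y_i-MX_i\|^2$. Its excess risk is
\[
 \ER\triangleq\|(\widehat M-M_\star)\Sigma_X^{1/2}\|_F^2 .
\]
Nothing is assumed about the conditional mean of the residuals $W_i\triangleq Y_i-M_\star X_i$.

\paragraph{The Noise Term.}
Put
\[
 \tilde X_i\triangleq\Sigma_X^{-1/2}X_i,\qquad V_i\triangleq\VEC(W_i\tilde X_i^\T),\qquad
 S\triangleq\frac1{\sqrt n}\sum_{i=1}^nV_i,\qquad
 \tilde\Sigma_n\triangleq\frac1n\sum_{i=1}^n\tilde X_i\tilde X_i^\T .
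\]
Optimality of $M_\star$ gives $\E S=0$. The normal equations read $(\widehat M-M_\star)\Sigma_X^{1/2}\tilde\Sigma_n=\frac1n\sum_iW_i\tilde X_i^\T$, so
\begin{equation}\label{eq:sandwich}
 \lambda_{\min}(\tilde\Sigma_n)\sqrt{n\,\ER}\le\|S\|\le\lambda_{\max}(\tilde\Sigma_n)\sqrt{n\,\ER}.
\end{equation}
The exact noise covariance is $\Gamma\triangleq\E SS^\T$.

\paragraph{$\beta$-mixing and Blocks.}
\begin{definition}
The $\beta$-mixing coefficients of $Z_{1:n}$ are
\[
 \beta(k)\triangleq\max_{t:\,t+k\le n}\big\|\mathsf P_{(Z_{1:t},Z_{t+k:n})}-\mathsf P_{Z_{1:t}}\otimes\mathsf P_{Z_{t+k:n}}\big\|_{\mathsf{TV}},
\]
where $\|\mathsf P-\mathsf Q\|_{\mathsf{TV}}=\sup_F|\mathsf P(F)-\mathsf Q(F)|$.\footnote{This is the usual definition. The one displayed by \citet{noise} has $Z_{t+k}$ in place of $Z_{t+k:n}$, but their decoupling of whole blocks also needs the usual one.}
\end{definition}

Fix any partition of $[n]$ into consecutive intervals $a_1,\dots,a_N$, called blocks. For the noise, let $U_j\triangleq n^{-1/2}\sum_{i\in a_j}(V_i-\E V_i)$, so that $S=\sum_jU_j$, and set
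\begin{equation}\label{eq:noisestats}
 \Sigma\triangleq\sum_{j=1}^N\E U_jU_j^\T,\qquad
 \mu_s\triangleq\Big(\sum_{j=1}^N\E\|U_j\|^s\Big)^{1/s},\qquad
 \bar\beta\triangleq\sum_{j=2}^{N-1}\beta(|a_j|).
\end{equation}
This $\Sigma$ is the matrix in \eqref{eq:old}. For the design, let $B_j\triangleq n^{-1/2}\sum_{i\in a_j}(\E\tilde X_i\tilde X_i^\T-\tilde X_i\tilde X_i^\T)$. Let $H_1,\dots,H_N$ be independent centered Gaussian symmetric matrices such that the entries of $H_j$ have the same covariances as those of $B_j$. With $H\triangleq\sum_jH_j$, set
\begin{equation}\label{eq:designstats}
 w\triangleq\E\lambda_{\max}(H),\qquad
 \nu^2\triangleq\sup_{\|u\|=1}\E(u^\T Hu)^2,\qquad
 \tau\triangleq\max_{j\in[N]}\Big\|\sum_{i\in a_j}\E\tilde X_i\tilde X_i^\T\Big\|_{\mathsf{op}}.
\end{equation}
Thus $H$ is the blockwise Gaussian model for $\sqrt n(I_d-\tilde\Sigma_n)$. For stationary data, $\tau$ is the largest block length.

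\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds. Let $\delta\in(0,1/2]$, $\e\in(0,1]$ and $s>2$. Assume $\E\|X_i\|^4<\infty$ and $\E\|V_i\|^s<\infty$ for all $i$. Suppose that for some partition into blocks,
\begin{align}
 n&\ge C\e^{-2}\Big(w^2+(\nu^2+\tau)\log\frac{d}{\e\delta}\Big),\label{eq:b1}\\
 s\mu_s\delta^{-1/s}&\le c\,\e^7\,r_\delta(\Sigma),\label{eq:b2}\\
 \bar\beta&\le c\,\e^5\delta.\label{eq:b3}
\end{align}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With probability at least $1-\delta$, the matrix $\tilde\Sigma_n$ is invertible and
\begin{equation}\label{eq:upper}
 \sqrt{n\,\ER}\le\min\big\{q_\delta(\Gamma),\sqrt2\,q_\delta(\Sigma)\big\}+\e\,r_\delta(\Sigma).
\end{equation}
\item If moreover $\bar\beta\le N^{-2s/(s-2)}$ and $\Pr(\lambda_{\max}(\tilde\Sigma_n)>1+\e/8)\le2c\,\e^2\delta$, then with probability greater than $\delta$,
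\begin{equation}\label{eq:lower}
 \sqrt{n\,\ER}\ge q_\delta(\Gamma)-\e\,r_\delta(\Sigma).
\end{equation}
\end{enumerate}
\end{theorem}

Since $r_\delta(\Sigma)^2/n$ is the rate in \eqref{eq:old}, the earlier bound now appears only in the error term, multiplied by $\e$. We discuss the statement in the following remarks, where $k\triangleq\max_j|a_j|$.

\begin{itemize}[leftmargin=*]
\item \emph{The theorem recovers \eqref{eq:old} under weaker hypotheses.} \citet{noise} assume $\E\langle u,\tilde X_i\rangle^4\le\mathsf h^2\E\langle u,\tilde X_i\rangle^2$ for unit vectors $u$. By Jensen's inequality $\E\langle u,\tilde X_i\rangle^2\le\mathsf h^2$, so $\tau\le\mathsf h^2k$. By Cauchy--Schwarz, $\nu^2\le\sup_u\frac kn\sum_i\E\langle u,\tilde X_i\rangle^4\le\mathsf h^2k$. A $1/4$-net of the sphere gives $w\le2\nu\sqrt{2\log(2\cdot9^d)}\le5\nu\sqrt d$. For $\e=1$, condition \eqref{eq:b1} therefore follows from their burn-in $n\gtrsim\mathsf h^2k(d+L)$.\footnote{It is printed there as $n\gtrsim k(d+\mathsf h^2L)$, but $\mathsf h^2$ must multiply $d$ too. Independent covariates that are $N(0,dI_d)$ with probability $1/d$ and zero otherwise have $\mathsf h^2=3d$, and they need $n\gtrsim d^2$ for an invertible design.} For blocks of comparable length, their moment condition is \eqref{eq:b2} with the smaller quantity $\sqrt{\tr\Sigma}$ in place of $r_\delta(\Sigma)$. Their mixing condition is \eqref{eq:b3}. Their two conditions that odd and even blocks have comparable total length and comparable covariance are no longer needed.

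\item \emph{The constant $1$ requires $\Gamma$ in place of $\Sigma$.} Let $4$ divide $n$ and let $X_i=1$. Let $Y_{4l+2}=Y_{4l+3}$ be $N(0,I_{\dy})$, independently over $l\ge0$, and let all other targets vanish. With blocks of length two, $\bar\beta=0$, $\Sigma=I/2$ and $\Gamma=I$, and the odd and even blocks are perfectly balanced. For every such $n$, the variable $n\,\ER$ is $\chi^2$ with $\dy=2\tr\Sigma$ degrees of freedom. Taking $\dy$ large shows that \eqref{eq:old} fails for every $c_1<2$.

\item \emph{The bound is exact for each instance.} Together, (a) and (b) place the $(1-\delta)$-quantile of $\sqrt{n\,\ER}$ within $\e r_\delta(\Sigma)$ of $q_\delta(\Gamma)$, whatever the spectrum of $\Gamma$. The condition on $\lambda_{\max}$ in (b) holds once $n\gtrsim\E\|H\|_F^2/(\e^4\delta)$, by Proposition~\ref{prop:couple} and Chebyshev's inequality. Part (a) does not use it.

\item \emph{The additive burn-in is attained.} Take $d\ge2$ and blocks of length $k$. For $i\in a_j$, let the $l$th coordinate of $X_i$ be $\sqrt2\,\xi_{jl}\sigma_{il}$, where the $\xi_{jl}\in\{0,1\}$ and $\sigma_{il}\in\{\pm1\}$ are independent and uniform. Then $H$ has independent entries on and above the diagonal, with variances $k$ and $1$ respectively. Hence $\tau=k$, $\nu^2\le2k$, and $w^2\lesssim d+k\log d$ by \eqref{eq:bvh}. So for $\e=1$, \eqref{eq:b1} holds once $n\gtrsim d+k\log(d/\delta)$. This order is necessary. The design is singular if $n<d$. If $n/k<\log_2(d/2\delta)$, some coordinate is identically zero with probability $1-(1-2^{-n/k})^d>\delta$.
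\end{itemize}

For stationary data the conditions are more explicit, and the conclusion takes the form \eqref{eq:informal}.

\begin{corollary}\label{cor:stat}
Let $Z_{1:n}$ be stationary with the moments required in Theorem~\ref{thm:main}, and use blocks of a length $k$ dividing $n$. Let $\Gamma_m\triangleq\Cov(m^{-1/2}\sum_{i\le m}V_i)$, assume $\Gamma_k,\Gamma_n\ne0$, and for $\e\in(0,1]$ put
\[
 \kappa\triangleq\frac{\|\sum_{i\le k}V_i\|_{L^s}}{\|\sum_{i\le k}V_i\|_{L^2}},\qquad
 \e_*\triangleq\e\min\Big\{1,\frac{r_\delta(\Gamma_n)}{r_\delta(\Gamma_k)}\Big\}.
\]
Then $\ER\le(1+\e)q_\delta(\Gamma_n)^2/n$ with probability at least $1-\delta$, provided that
\[
 n\ge\frac{C}{\e_*^2}\Big(w^2+(\nu^2+k)\log\frac d{\e_*\delta}\Big),\qquad
 \Big(\frac nk\Big)^{1-2/s}\ge\frac{Cs^2\kappa^2}{\e_*^{14}\delta^{2/s}},\qquad
 \frac nk\beta(k)\le c\,\e_*^5\delta .
\]
\end{corollary}

If $\Gamma_m$ converges to a nonzero CLT covariance, then $\e_*\to\e$ as $k$ and $n$ grow. The next result checks all three burn-in conditions in a misspecified example.

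\begin{proposition}\label{prop:ar}
Let the $d\ge2$ coordinates of $X_i$ be independent stationary standard Gaussian AR(1) processes with coefficients $\phi_l\in[0,1)$. Put $t_l=1/(1-\phi_l)$ and $t_{\max}=\max_lt_l$. Let $Y_i$ be a fixed polynomial of degree at most $p$ in $(X_i,g_i)$, where $p\ge1$ and the $g_i$ are iid standard Gaussian vectors independent of $X_{1:n}$. There are $C_1,C_2$, depending only on $(\e,\delta,p)$, such that \eqref{eq:b1}--\eqref{eq:b3} hold with $s=4$ and $N=\lceil C_1\log d\rceil$ equal blocks, whenever $N$ divides $n$ and
\[
 n\ge C_2\Big(\sum_{l=1}^dt_l+t_{\max}\log^2d\Big).
\]
\end{proposition}

In this example $\beta(k)$ is small only for $k\gtrsim t_{\max}$, so \eqref{eq:old} needs $n\gtrsim d\,t_{\max}$. If one coordinate has relaxation time $d$ and the others have bounded relaxation times, the burn-in falls from $d^2$ to $d\log^2d$.

\subsection{Comparison to Related Work}

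The closest results are those of \citet{noise,sharp}. We keep the setting of the first paper, as well as its separate treatment of noise and design, which follows \citet{oliveira}. The second paper covers weakly sub-Gaussian hypothesis classes, including nonlinear ones that we do not consider. Its rate holds up to universal constants, and its burn-in again contains the product of the block length and the complexity of the class.

\citet{nagaraj} show that the minimax risk of misspecified regression over Markov chains grows with the mixing time. This is consistent with Theorem~\ref{thm:main}. If each sample is repeated $k$ times, then $\Gamma$, $w^2$ and $\nu^2$ are all multiplied by $k$. Our bound pays this factor only when the correlations of the given process produce it. \citet{noise} established this for the rate, and Theorem~\ref{thm:main} extends it to the dimension term of the burn-in.

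\paragraph{Further Related Work.}
\citet{zhou} obtain parameter error bounds of CLT order, up to constants in Frobenius norm, for well-specified linear dynamical systems. \citet{elhanchi} study quantiles of the excess risk for iid linear regression. \citet{maurer} gives a data-dependent generalization bound of a different kind, whose sample complexity is additive in the mixing time.

Theorem~\ref{thm:indep} refines, for Euclidean norms, the Fuk--Nagaev inequality of \citet{einmahl}. Cram\'er-type theorems for Euclidean balls \citep{fls,fk} control ratios of tail probabilities. That is finer than comparing quantiles, but those bounds assume exponential moments and depend on the dimension. Our proof uses an averaged Lindeberg exchange, in the spirit of \citet{deng}.

The matrix inequality we use for the design is due to \citet{tropp}, and our part is only to apply it to blocks. Matrix inequalities for dependent summands \citep{banna,vanwerde} assume a two-sided bound on each summand. For $\tilde X_i\tilde X_i^\T$ such a bound is of order at least $d$, and it is then multiplied by a mixing factor.

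\section{Proof Overview}\label{sec:overview}

By \eqref{eq:sandwich}, we need the quantiles of $\|S\|$ and a lower bound on $\lambda_{\min}(\tilde\Sigma_n)$. They are provided by Theorems~\ref{thm:walk} and~\ref{thm:design}.

\subsection{Blocking}

We use the coupling form of the blocking technique \citep{berbee,yu}.

\begin{proposition}\label{prop:couple}
Let $I_1<\dots<I_m$ be intervals in $[n]$ such that a block $a_{j_l}$ lies between $I_l$ and $I_{l+1}$ for each $l<m$. On an extension of the probability space there are independent $Z'_{I_1},\dots,Z'_{I_m}$, with $Z'_{I_l}$ distributed as $Z_{I_l}$, such that
\[
 \Pr(Z'_{I_l}\ne Z_{I_l}\text{ for some }l)\le\sum_{l<m}\beta(|a_{j_l}|).
\]
\end{proposition}

Indeed, splitting off the last interval repeatedly shows that the right side bounds the total variation distance between the joint law and the product of its marginals. A maximal coupling then gives the claim. Several such couplings can be realized on one space, by drawing each conditionally on $Z_{1:n}$. In particular, decoupling the odd blocks and, separately, the even blocks costs $\bar\beta$ in total.

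\subsection{Dependent Random Walks}

We begin with independent summands.

\begin{theorem}\label{thm:indep}
There are universal constants $\eta_0,C>0$ such that the following holds. Let $T=\sum_k\zeta_k$ be a finite sum of independent centered random vectors, and let $A=\Cov(T)$. Let $s\ge2$ and $b>0$ satisfy $\sum_k\E\|\zeta_k\|^s\le b^s$. For $\delta\in(0,1/2]$ and $\eta\in(0,\eta_0]$, put
\[
 x\triangleq C\log(1/\eta)\big(\eta\,r_\delta(A)+\eta^{-3}sb\,\delta^{-1/s}\big).
\]
Then
\[
 \Pr\big(\|T\|>q_\delta(A)+x\big)\le(1-\eta)\delta,\qquad
 \Pr\big(\|T\|\ge q_\delta(A)-x\big)\ge(1+\eta)\delta .
\]
\end{theorem}

The usual Lindeberg argument changes probabilities by an additive error, which would have to be smaller than $\delta$. We instead use a test function that dominates its own derivatives, so that probabilities change by a factor $\delta^{\pm C\eta}$. This factor need not be close to $1$, but it moves a Gaussian quantile by only $C\eta\,r_\delta(A)$.

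For dependent data, splitting $S$ into odd and even blocks loses a constant factor. We use Bernstein's idea of long runs with short separators \citep{bernstein}. Without stationarity, a fixed family of separators could carry most of the variance, so we select them at random.

\begin{theorem}\label{thm:walk}
There are universal constants $\eta_1,C>0$ such that the following holds. Let $s>2$, $\eta\in(0,\eta_1]$ and $r\triangleq r_\delta(\Sigma)$. Suppose that $s\mu_s\delta^{-1/s}\le\eta^6r$ and $\bar\beta\le\eta^4\delta$, and put $x\triangleq C\eta\log(1/\eta)\,r$. There is a matrix $\Gamma_0\succeq0$ with $\Gamma_0\preceq\Gamma$ and $\Gamma_0\preceq2\Sigma$ such that
\[
 \Pr\big(\|S\|>q_\delta(\Gamma_0)+x\big)\le(1-\eta/2)\delta,\qquad
 \Pr\big(\|S\|\ge q_\delta(\Gamma_0)-x\big)\ge(1+\eta/2)\delta .
\]
If also $\bar\beta\le N^{-2s/(s-2)}$, then $q_\delta(\Gamma_0)\ge q_\delta(\Gamma)-x$.
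\end{theorem}

The matrix $\Gamma_0$ is the second moment of $S$ on the event that the couplings succeed. This choice lets us compare with $\Gamma$ without summing covariances between distant blocks.

\subsection{The Lower Tail of the Empirical Covariance Matrix}

\begin{theorem}\label{thm:design}
Assume $\E\|X_i\|^4<\infty$ for all $i$. For every $y>0$, with probability at least $1-2de^{-y}-\bar\beta$,
\[
 \lambda_{\min}(\tilde\Sigma_n)\ge1-\frac{3w+4\nu\sqrt y}{\sqrt n}-\frac{2\tau y}{n}.
\]
\end{theorem}

The term of order $n^{-1/2}$ involves only covariances. The block length appears directly only at order $n^{-1}$, where it multiplies $y\approx\log(d/\delta)$.

\section{Summary}\label{sec:summary}

For misspecified linear regression with $\beta$-mixing data, we have shown two things.
\begin{itemize}
\item After a burn-in, the quantiles of the excess risk are those of the Gaussian model with the exact noise covariance, with leading constant $1$.
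\item The burn-in for the design is governed by second order statistics, plus the block length times $\log(d/\delta)$.
\end{itemize}
We do not claim that the powers of $\e$ in \eqref{eq:b2} and \eqref{eq:b3} are optimal. We also leave open whether the lower bound \eqref{eq:lower} holds without a condition on $\lambda_{\max}(\tilde\Sigma_n)$.

\begin{thebibliography}{99}
\small
\bibitem[Bandeira and van Handel(2016)]{bvh} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.
\bibitem[Banna et~al.(2016)]{banna} M.~Banna, F.~Merlev\`ede, and P.~Youssef. Bernstein-type inequality for a class of dependent random matrices. \emph{Random Matrices Theory Appl.}, 5, 2016.
\bibitem[Berbee(1979)]{berbee} H.~Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, 1979.
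\bibitem[Bernstein(1927)]{bernstein} S.~Bernstein. Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Math. Ann.}, 97, 1927.
\bibitem[Deng and Zhang(2020)]{deng} H.~Deng and C.-H.~Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Einmahl and Li(2008)]{einmahl} U.~Einmahl and D.~Li. Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.}, 360, 2008.
\bibitem[El~Hanchi et~al.(2024)]{elhanchi} A.~El~Hanchi, C.~Maddison, and M.~Erdogdu. Minimax linear regression under the quantile risk. \emph{COLT}, 2024.
\bibitem[Fang and Koike(2022)]{fk} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307, 2022.
\bibitem[Fang et~al.(2021)]{fls} X.~Fang, S.-H.~Liu, and Q.-M.~Shao. Cram\'er-type moderate deviation for quadratic forms with a fast rate. arXiv:2111.00679, 2021.
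\bibitem[Hsu et~al.(2012)]{hsu} D.~Hsu, S.~Kakade, and T.~Zhang. Random design analysis of ridge regression. \emph{COLT}, 2012.
\bibitem[Maurer(2023)]{maurer} A.~Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.
\bibitem[Mourtada(2022)]{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Nagaraj et~al.(2020)]{nagaraj} D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. \emph{NeurIPS}, 2020.
\bibitem[Oliveira(2016)]{oliveira} R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem[Simchowitz et~al.(2018)]{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan, and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
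\bibitem[Stahl(2013)]{stahl} H.~Stahl. Proof of the BMV conjecture. \emph{Acta Math.}, 211, 2013.
\bibitem[Tropp(2026)]{tropp} J.~A.~Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
\bibitem[Van~Werde and Sanders(2023)]{vanwerde} A.~Van~Werde and J.~Sanders. Matrix concentration inequalities with dependent summands and sharp leading-order terms. arXiv preprint, 2023.
\bibitem[Yu(1994)]{yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Zhou and Tu(2026)]{zhou} Y.~Zhou and S.~Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.
\bibitem[Ziemann and Tu(2022)]{little} I.~Ziemann and S.~Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\bibitem[Ziemann et~al.(2023)]{noise} I.~Ziemann, S.~Tu, G.~J.~Pappas, and N.~Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.
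\bibitem[Ziemann et~al.(2024)]{sharp} I.~Ziemann, S.~Tu, G.~J.~Pappas, and N.~Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We write $\ell\triangleq\log(1/\eta)$. For a square integrable random vector $T$, not necessarily centered, define
\[
 \|T\|_\delta\triangleq r_\delta(\E TT^\T)=\Big(\E\|T\|^2+L\sup_{\|u\|=1}\E\langle u,T\rangle^2\Big)^{1/2}.
\]
This is a norm. It does not increase when $T$ is multiplied by an indicator, and $\|T\|_\delta\le\sqrt{1+L}\,\|T\|_{L^2}$. We also use that, for $s\ge2$,
\begin{equation}\label{eq:sL}
 s\delta^{-1/s}=se^{L/s}\ge2+L.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:indep}}

\subsubsection{Gaussian quantiles}

\begin{lemma}\label{lem:gauss}
Let $A,A'\succeq0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
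\item $c\,r_\delta(A)\le q_\delta(A)\le\sqrt{\tr A}+\sqrt{2L\opnorm A}\le\sqrt3\,r_\delta(A)$.
\item If $A\preceq A'$, then $q_\delta(A)\le q_\delta(A')$.
\item If $|\theta|\le1/2$, then $|q_{\delta^{1+\theta}}(A)-q_\delta(A)|\le C|\theta|\,r_\delta(A)$.
\item If $0<\eta\le1/4$, $\|T'\|_\delta\le\bar r$ and $\|T-T'\|_\delta\le\eta\bar r$, then $|q_\delta(\E TT^\T)-q_\delta(\E T'T'^\T)|\le C\eta\ell\,\bar r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma^2=\opnorm A$, and let $\bar\Phi$ be the standard normal tail function. The variable $\|G_A\|$ is a $\sigma$-Lipschitz function of a standard Gaussian vector.

(i) The upper bounds follow from Gaussian concentration and Cauchy--Schwarz. Projecting on a top eigenvector gives $q_\delta(A)\ge\sigma\bar\Phi^{-1}(\delta/2)\ge c\sigma\sqrt L$. Concentration around the median gives $\sqrt{\tr A}\le q_{1/2}(A)+C\sigma\le Cq_\delta(A)$.

(ii) The variable $\|G_A\|^2$ has the law of $\sum_i\lambda_i(A)g_i^2$ with iid standard normal $g_i$, and the ordered eigenvalues are monotone in $A$.

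(iii) By Gaussian isoperimetry, $z\mapsto q_{\bar\Phi(z)}(A)$ is $\sigma$-Lipschitz. Let $h=-\log\bar\Phi$. The ratio $h'/\sqrt h$ is continuous and positive, and it tends to $\sqrt2$ at $+\infty$. Hence $h'\ge c\sqrt h$ on $\{h\ge(\log2)/2\}$. The points where $h=L$ and $h=(1+\theta)L$ are therefore at most $C|\theta|\sqrt L$ apart.

(iv) Let $(G,G')$ be a centered Gaussian pair with the same joint second moments as $(T,T')$. A union bound gives
\[
 q_\delta(\Cov G)\le q_{(1-\eta)\delta}(\Cov G')+q_{\eta\delta}(\Cov(G-G')).
\]
We have $(1-\eta)\delta=\delta^{1+\theta}$ with $0\le\theta\le2\eta$, so (iii) bounds the first term by $q_\delta(\Cov G')+C\eta\bar r$. Since $\log(1/\eta\delta)\le C\ell L$, (i) bounds the second by $C\eta\ell\bar r$. Now exchange $T$ and $T'$, using $\|T\|_\delta\le2\bar r$.
\end{proof}

\subsubsection{Comparison step}

\begin{lemma}\label{lem:lindeberg}
Let $\xi_1,\dots,\xi_m$ be independent and centered, with $\|\xi_k\|\le b$, and let $A=\Cov(\sum_k\xi_k)$. Let $\alpha\ge Lb>0$ and $\Delta\triangleq CL^2b\,r_\delta(A)^2/\alpha^3$. If $(T,T')$ is the pair $(\sum_k\xi_k,G_A)$ in either order, then for all $t\in\R$ and $y\ge0$,
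\begin{equation}\label{eq:tailcomp}
 \Pr\big(\|T\|>t+\alpha+2y\alpha/L\big)\le(1+e^{-y})\,e^{\Delta}\big(\Pr(\|T'\|>t)+e^{-y}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=L/\alpha$, so that $\lambda b\le1$ and $1/\alpha\le2\lambda$. With $t_0=t+\alpha+y/\lambda$, define
\[
 \psi(z)=\frac1{1+e^{-z}},\qquad\rho(v)=\sqrt{\alpha^2+\|v\|^2},\qquad f(v)=\psi\big(\lambda(\rho(v)-t_0)\big).
\]

\emph{Derivatives of $f$.} We have $\psi'=\psi(1-\psi)$, $\psi''=\psi'(1-2\psi)$ and $\psi'''=\psi'(1-6\psi+6\psi^2)$. All three are at most $\psi$ in absolute value. In particular, $\log f$ is $\lambda$-Lipschitz. Let $u(v)=\nabla\rho(v)=v/\rho(v)$. The derivatives of $\rho$ in a direction $h$ satisfy
\[
 \rho'=\langle u,h\rangle,\qquad
 0\le\rho''=\frac{\|h\|^2-\rho'^2}{\rho}\le\frac{\|h\|^2}\alpha,\qquad
 |\rho'''|=\frac{3|\rho'|\rho''}{\rho}\le\frac{3\|h\|^3}{\alpha^2}.
\]
By the chain rule,
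\begin{equation}\label{eq:third}
 |D^3f(v)[h,h,h]|\le9\lambda\|h\|\,h^\T Q(v)h,\qquad
 Q(v)\triangleq f(v)\Big(\lambda^2u(v)u(v)^\T+\frac\lambda\alpha I\Big).
\end{equation}
The map $u$ is $1/\alpha$-Lipschitz. So with $z=\lambda\|v-v'\|$,
\[
 \lambda^2u(v')u(v')^\T\preceq2\lambda^2u(v)u(v)^\T+4z^2\frac\lambda\alpha I .
\]
Since $2+4z^2\le8e^z$ and $f(v')\le e^zf(v)$, we obtain
\begin{equation}\label{eq:Qstable}
 Q(v')\preceq8e^{2\lambda\|v-v'\|}Q(v)\qquad\text{for all }v,v'.
\end{equation}
By \eqref{eq:third} and \eqref{eq:Qstable}, $f(v+h)$ differs from its second order Taylor polynomial at $v$ by at most
\begin{equation}\label{eq:rem}
 12\lambda\|h\|e^{2\lambda\|h\|}\,h^\T Q(v)h .
\end{equation}

\emph{One exchange.} Let $A_k=\Cov(\xi_k)$ and $g_k\sim N(0,A_k)$. For $h=\xi_k$, the expectation of \eqref{eq:rem} is at most $C\lambda b\tr(Q(v)A_k)$. The same holds for $h=g_k$, by Cauchy--Schwarz. Indeed, $\E(g_k^\T Q(v)g_k)^2\le3(\tr Q(v)A_k)^2$. Moreover, $\tr A_k\le b^2$ implies $\E e^{\|g_k\|^2/4b^2}\le\sqrt2$, and so $\E\|g_k\|^2e^{4\lambda\|g_k\|}\le Cb^2$. The first two moments of $\xi_k$ and $g_k$ agree, and therefore
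\begin{equation}\label{eq:swap}
 |\E f(v+\xi_k)-\E f(v+g_k)|\le C\lambda b\tr(Q(v)A_k).
\end{equation}

\emph{Interpolation.} Take the $g_k$ independent of each other and of the $\xi_k$. Using independent coins, let $\xi_k^p$ equal $\xi_k$ with probability $p$ and $g_k$ otherwise. Put $T_p=\sum_k\xi_k^p$, $T_p^{(k)}=T_p-\xi_k^p$ and $F(p)=\E f(T_p)>0$. Then $F$ is a polynomial, and by \eqref{eq:swap}
\[
 |F'(p)|=\Big|\sum_k\E\big[f(T_p^{(k)}+\xi_k)-f(T_p^{(k)}+g_k)\big]\Big|
 \le C\lambda b\sum_k\tr\big(\E Q(T_p^{(k)})A_k\big).
\]
The vector $\xi_k^p$ is independent of $T_p^{(k)}$, and $\E\|\xi_k^p\|\le b$. So \eqref{eq:Qstable} and Jensen's inequality give
\[
 \E Q(T_p)\succeq\tfrac18\,\E e^{-2\lambda\|\xi_k^p\|}\;\E Q(T_p^{(k)})\succeq\tfrac1{8e^2}\,\E Q(T_p^{(k)}).
\]
The left side does not depend on $k$, so we may now sum the $A_k$:
\[
 |F'(p)|\le C\lambda b\,\E\tr(Q(T_p)A)\le C\lambda b\Big(\lambda^2\opnorm A+\frac\lambda\alpha\tr A\Big)F(p)=\Delta F(p).
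\]
Hence $\E f(T)\le e^\Delta\E f(T')$ in either order.

Finally, $\|v\|\le\rho(v)\le\|v\|+\alpha$. Thus $f(v)\ge(1+e^{-y})^{-1}$ when $\|v\|>t+\alpha+2y/\lambda$, and $f(v)\le e^{-y}$ when $\|v\|\le t$. Together with $0\le f\le1$, this gives \eqref{eq:tailcomp}.
\end{proof}

\subsubsection{Truncation step}

In the setting of Theorem~\ref{thm:indep}, write $T=T^\flat+T^\sharp$, where
\[
 T^\flat\triangleq\sum_k\xi_k,\qquad\xi_k\triangleq\zeta_k\one_{\|\zeta_k\|\le b}-\E\zeta_k\one_{\|\zeta_k\|\le b},\qquad\|\xi_k\|\le2b.
\]

\begin{lemma}\label{lem:trunc}
We have $\|T^\sharp\|_{L^2}\le b$ and $\|T^\sharp\|_{L^s}\le3sb$. For every event $F$,
\begin{equation}\label{eq:ui}
 \|T\one_F\|_\delta\le C\,\Pr(F)^{1/4}\|T\|_\delta+C\sqrt{1+L}\,b .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_k=\|\zeta_k\|\one_{\|\zeta_k\|>b}$. Then $\sum_k\E\chi_k^p\le b^p$ for $1\le p\le s$. The case $p=2$ and independence give the first claim.

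Let $\chi=\sum_k\chi_k$ and $m=\|\chi\|_{L^s}$. For $y,z\ge0$, distinguishing whether $y\le z/s$ shows that $(y+z)^{s-1}\le ez^{s-1}+(1+s)^{s-1}y^{s-1}$. Take $y=\chi_k$ and $z=\chi-\chi_k$, which are independent. This gives
\[
 m^s=\sum_k\E\chi_k\chi^{s-1}\le e\,b\,m^{s-1}+(1+s)^{s-1}b^s .
\]
If $m>(1+s)b$, the last term is at most $bm^{s-1}$, and so $m\le(e+1)b$. In either case $m\le2sb$. Since $\|T^\sharp\|\le\chi+\E\chi$, the second claim follows.

Expanding the fourth power gives $\E\|T^\flat\|^4\le3(\E\|T^\flat\|^2)^2+4b^2\E\|T^\flat\|^2$. The same holds for $\langle u,T^\flat\rangle$ when $\|u\|=1$. By H\"older's inequality,
\[
 \|T^\flat\one_F\|_\delta\le C\,\Pr(F)^{1/4}\big(\|T^\flat\|_\delta+\sqrt{1+L}\,b\big).
\]
Combining this with $\|T^\sharp\|_\delta\le\sqrt{1+L}\,b$ proves \eqref{eq:ui}.
\end{proof}

\subsubsection{Finishing the proof of Theorem~\ref{thm:indep}}

Put $\bar r=r_\delta(A)+\eta^{-4}sb\delta^{-1/s}$, so that $x=C\eta\ell\bar r$. By \eqref{eq:sL}, $(2+L)b\le\eta^4\bar r$. Let $A^\flat=\Cov(T^\flat)$. Lemma~\ref{lem:trunc} gives $\|T^\sharp\|_\delta\le\eta^4\bar r$, and hence $r_\delta(A^\flat)\le2\bar r$. By Lemma~\ref{lem:gauss}(iv) and Markov's inequality,
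\begin{equation}\label{eq:heavy}
 |q_\delta(A^\flat)-q_\delta(A)|\le C\eta\ell\bar r,\qquad
 \Pr(\|T^\sharp\|>\eta\bar r)\le(3\eta^3)^s\delta\le\eta\delta .
\end{equation}

Apply Lemma~\ref{lem:lindeberg} to $T^\flat$ with $2b$ in place of $b$, with $\alpha=\eta\bar r\ge2Lb$ and with $y=2L+\ell$. Then $\Delta\le C\eta L$ and $e^{-y}=\eta\delta^2$. The shift is $x_0\triangleq\alpha+2y\alpha/L\le C\eta\ell\bar r$. So there is a universal $C_0$ such that, when $\eta_0$ is small enough,
\begin{equation}\label{eq:both}
 \Pr(\|T_1\|>t+x_0)\le\delta^{-C_0\eta}\,\Pr(\|T_2\|>t)+\eta\delta\qquad\text{for all }t,
\end{equation}
where $(T_1,T_2)$ is $(T^\flat,G_{A^\flat})$ in either order.

Let $p=(1-3\eta)\delta^{1+C_0\eta}$ and $p'=(1+3\eta)\delta^{1-C_0\eta}$. Both have the form $\delta^{1+\theta}$ with $|\theta|\le C\eta\le1/2$. By Lemma~\ref{lem:gauss}(iii) and \eqref{eq:heavy}, both $q_p(A^\flat)$ and $q_{p'}(A^\flat)$ are within $C\eta\ell\bar r$ of $q_\delta(A)$. Taking $T_1=T^\flat$ and $t=q_p(A^\flat)$ in \eqref{eq:both} gives
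\[
 \Pr\big(\|T^\flat\|>q_p(A^\flat)+x_0\big)\le(1-2\eta)\delta .
\]
Now take $T_1=G_{A^\flat}$ and $t=q_{p'}(A^\flat)-2x_0$. The left side of \eqref{eq:both} then exceeds $p'$, so
\[
 \Pr\big(\|T^\flat\|>q_{p'}(A^\flat)-2x_0\big)\ge\delta^{C_0\eta}(p'-\eta\delta)\ge(1+2\eta)\delta .
\]
Adding $T^\sharp$ back by means of \eqref{eq:heavy} proves both claims.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:walk}}

If $r=0$, then $S=0$ and there is nothing to prove. Otherwise write $\mu=\mu_s>0$, $\Sigma_j=\E U_jU_j^\T$, and $\Sigma_J=\sum_{j\in J}\Sigma_j$ for $J\subset[N]$.

\paragraph{Step 1: choosing the separators.}
Let $K=\lceil\eta^{-2}\rceil$. Divide the positive integers into consecutive windows of length $K$, and pick one element of each window uniformly and independently. Let $J$ be the set of picked elements that lie in $[N]$. Then $\E\Sigma_J=\Sigma/K$. Since $\|\Sigma_j\|_F\le\tr\Sigma_j\le\mu^2$, independence of the windows gives
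\[
 \E\|\Sigma_J-\Sigma/K\|_F^2\le\frac1K\sum_j\|\Sigma_j\|_F^2\le\frac{\mu^2r^2}K .
\]
By \eqref{eq:sL}, $L\mu\le\eta^6r$. Therefore $\E\,r_\delta(\Sigma_J)^2\le r^2/K+L\mu r/\sqrt K\le2\eta^2r^2$. From now on, fix a realization of $J$ with
\begin{equation}\label{eq:J}
 r_\delta(\Sigma_J)^2\le2\eta^2r^2 .
\end{equation}
Call a maximal set of consecutive indices in $[N]\setminus J$ a \emph{run}. A run contains no full window, so it has fewer than $2K$ elements.

\paragraph{Step 2: coupling.}
Apply Proposition~\ref{prop:couple} to the odd blocks and to the even blocks. This gives copies $U_j'$ of the $U_j$ that are independent within each parity class. Apply it once more to the runs. This gives independent copies $\zeta_k$ of the sums of the $U_j$ over the runs. Let $\cE$ be the event that all these copies equal their originals. Then $\Pr(\cE^c)\le2\bar\beta\le2\eta^4\delta$. Set
\[
 T=\sum_k\zeta_k,\qquad A=\Cov(T),\qquad R=\sum_{j\in J}U'_j,\qquad\Gamma_0=\E[SS^\T\one_{\cE}].
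\]
On $\cE$ we have both $S=T+R$ and $S=\sum_jU_j'$. Clearly $\Gamma_0\preceq\Gamma$. Splitting by parity and using $(v+v')(v+v')^\T\preceq2vv^\T+2v'v'^\T$ gives $\Gamma_0\preceq2\Sigma$ and $\E RR^\T\preceq2\Sigma_J$. Hence
\begin{equation}\label{eq:norms}
 \|S\one_{\cE}\|_\delta\le\sqrt2\,r,\qquad\|R\|_\delta\le2\eta r .
\end{equation}
By convexity, $\sum_k\E\|\zeta_k\|^s\le(2K)^{s-1}\mu^s\le b^s$ for $b\triangleq4\eta^{-2}\mu$. This $b$ satisfies
\begin{equation}\label{eq:bsmall}
 (2+L)b\le sb\delta^{-1/s}\le4\eta^4r .
\end{equation}

\paragraph{Step 3: identifying the covariance.}
We have $T-S\one_{\cE}=T\one_{\cE^c}-R\one_{\cE}$ and $\Pr(\cE^c)^{1/4}\le\eta$. By \eqref{eq:ui}, \eqref{eq:norms} and \eqref{eq:bsmall},
\[
 \|T-S\one_{\cE}\|_\delta\le C\eta\|T\|_\delta+C\eta r .
\]
For small $\eta_1$, this and \eqref{eq:norms} give first $r_\delta(A)=\|T\|_\delta\le2r$, and then $\|T-S\one_{\cE}\|_\delta\le C\eta r$. By Lemma~\ref{lem:gauss}(iv), $|q_\delta(A)-q_\delta(\Gamma_0)|\le C\eta\ell r$. Theorem~\ref{thm:indep} and \eqref{eq:bsmall} now yield
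\begin{equation}\label{eq:Ttails}
 \Pr\big(\|T\|>q_\delta(\Gamma_0)+C\eta\ell r\big)\le(1-\eta)\delta,\qquad
 \Pr\big(\|T\|\ge q_\delta(\Gamma_0)-C\eta\ell r\big)\ge(1+\eta)\delta .
\end{equation}

\paragraph{Step 4: bounding the separators.}
The odd part and the even part of $R$ are each a sum of independent vectors with covariance at most $\Sigma_J$. Apply Theorem~\ref{thm:indep} to each, with $(\delta,\eta,b)$ replaced by $(\delta',\eta_0,\mu)$, where $\delta'=\eta\delta/8$. By Lemma~\ref{lem:gauss}(i) and \eqref{eq:J}, outside an event of probability $\eta\delta/4$,
\[
 \|R\|\le C\big(r_{\delta'}(\Sigma_J)+s\mu\delta'^{-1/s}\big)\le C\big(\ell\eta r+\eta^{-1/2}\eta^6r\big)\le C\eta\ell r .
\]
Also $\Pr(\cE^c)\le\eta\delta/4$. Hence $\|S-T\|\le C\eta\ell r$ outside an event of probability $\eta\delta/2$. With \eqref{eq:Ttails}, this proves the two tail bounds.

For the last assertion, note that $\|S\|_{L^s}\le N\mu$. If $\bar\beta\le N^{-2s/(s-2)}$, H\"older's inequality gives
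\[
 \|S-S\one_{\cE}\|_\delta\le\sqrt{1+L}\,N\mu\,(2\bar\beta)^{1/2-1/s}\le2\eta^6r .
\]
Lemma~\ref{lem:gauss}(iv) then shows that $|q_\delta(\Gamma)-q_\delta(\Gamma_0)|\le C\eta\ell r$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:design}}

The next lemma is a form of Theorem~1.1 of \citet{tropp} with cruder constants. We include his argument for completeness.

\begin{lemma}[\citealp{tropp}]\label{lem:tropp}
Let $B_j$ be finitely many independent, centered, square integrable symmetric $d\times d$ matrices with $\lambda_{\max}(B_j)\le b$, where $b>0$. Let $H_j$ be independent centered Gaussian matrices with the same covariances, and let $H'=\sum_jH_j$. Suppose $\E\lambda_{\max}(H')\le w$ and $\sup_{\|u\|=1}\E(u^\T H'u)^2\le\nu^2$. Then for $y>0$,
\[
 \Pr\Big(\lambda_{\max}\Big(\sum_jB_j\Big)>\sqrt2\,w+2\nu\sqrt y+by\Big)\le de^{-y}.
\]
\end{lemma}

\begin{proof}
The theorem of \citet{stahl} states that for symmetric $B_0$ and $B$, the function $\varphi_B(t)=\tr e^{B_0+tB}$ equals $\int e^{tz}\,m(dz)$ for a positive measure $m$ on $[\lambda_{\min}(B),\lambda_{\max}(B)]$. Fix $B_0$. Note that $\varphi_B'(0)$ is linear in $B$ and $\varphi_B''(0)$ is quadratic in $B$. Let $0<\theta\le1/b$. We use $e^z\le1+z+z^2$ for $z\le1$, then $\cosh z\ge1+z^2/2$ and the fact that $H_j$ and $-H_j$ have the same law:
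\[
 \E\varphi_{B_j}(\theta)\le\tr e^{B_0}+\theta^2\E\varphi_{B_j}''(0)=\tr e^{B_0}+\theta^2\E\varphi_{H_j}''(0)\le\E\varphi_{H_j}(\sqrt2\theta).
\]
Exchange the summands one at a time, and apply Gaussian concentration to $\lambda_{\max}(H')$. This gives
\[
 \E\tr e^{\theta\sum_jB_j}\le\E\tr e^{\sqrt2\theta H'}\le d\exp\big(\sqrt2\theta w+\theta^2\nu^2\big).
\]
Markov's inequality with $\theta=\min\{\sqrt y/\nu,1/b\}$ finishes the proof.
\end{proof}

Return to the matrices $B_j$ of Section~\ref{sec:prelim}, for which $I_d-\tilde\Sigma_n=n^{-1/2}\sum_jB_j$. Since $\tilde X_i\tilde X_i^\T\succeq0$, we have $\lambda_{\max}(B_j)\le\tau/\sqrt n$. Decouple the odd blocks and the even blocks by Proposition~\ref{prop:couple}, at a total cost of $\bar\beta$. Let $H'$ be the sum of the $H_j$ over one parity class. Then $H-H'$ is centered and independent of $H'$. Hence $\E\lambda_{\max}(H')\le w$ by Jensen's inequality, and $\E(u^\T H'u)^2\le\nu^2$ for unit $u$. Apply Lemma~\ref{lem:tropp} to each class with $b=\tau/\sqrt n$, and add the two bounds.\hfill$\blacksquare$

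\subsection{Finishing the proof of Theorem~\ref{thm:main}}

Let $r=r_\delta(\Sigma)$ and $\eta=c_0\e^{7/6}$. Since $\eta\log(1/\eta)\le7\eta^{6/7}$, a small universal $c_0$ ensures that $\eta\le\eta_1$ and that $x\le\e r/4$ in Theorem~\ref{thm:walk}. Take $c=c_0^6$. Then \eqref{eq:b2} and \eqref{eq:b3} imply the hypotheses of that theorem. Let $q_0=q_\delta(\Gamma_0)$. By Lemma~\ref{lem:gauss},
\[
 q_0\le\min\big\{q_\delta(\Gamma),\sqrt2\,q_\delta(\Sigma)\big\}\le\sqrt6\,r .
\]

(a) Apply Theorem~\ref{thm:design} with $y=\log(8d/\eta\delta)\le C\log(d/\e\delta)$. By \eqref{eq:b1}, $\lambda_{\min}(\tilde\Sigma_n)\ge1-\e/8$ outside an event of probability $\eta\delta/4+\bar\beta\le\eta\delta/2$. By Theorem~\ref{thm:walk}, $\|S\|\le q_0+\e r/4$ outside an event of probability $(1-\eta/2)\delta$. So with probability at least $1-\delta$, \eqref{eq:sandwich} gives
\[
 \sqrt{n\,\ER}\le(1+\e/7)(q_0+\e r/4)\le q_0+\e r .
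\]

(b) We have $2c\e^2\le\eta/4$. So with probability at least $(1+\eta/4)\delta$, both $\|S\|\ge q_0-\e r/4$ and $\lambda_{\max}(\tilde\Sigma_n)\le1+\e/8$. Theorem~\ref{thm:walk} also gives $q_0\ge q_\delta(\Gamma)-\e r/4$. On this event, \eqref{eq:sandwich} yields
\[
 \sqrt{n\,\ER}\ge(1-\e/8)\|S\|\ge q_0-\frac{\e r}4-\frac{\sqrt6\,\e r}8\ge q_\delta(\Gamma)-\e r .
\]
This proves the theorem.\hfill$\blacksquare$

\subsection{Proofs of Corollary~\ref{cor:stat} and Proposition~\ref{prop:ar}}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Here $\Sigma=\Gamma_k$, $\Gamma=\Gamma_n$, $\tau=k$ and $\bar\beta\le(n/k)\beta(k)$. Moreover,
\begin{equation}\label{eq:mustat}
 \mu_s=(n/k)^{1/s-1/2}\kappa\sqrt{\tr\Sigma}.
\end{equation}
So Theorem~\ref{thm:main}(a) applies with $c'\e_*$ in place of $\e$, for a small universal $c'$. By Lemma~\ref{lem:gauss}(i), its error term is at most $c'\e\,r_\delta(\Gamma_n)\le(\e/3)q_\delta(\Gamma_n)$. Finally, $(1+\e/3)^2\le1+\e$.
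\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ar}]
Let $k=n/N$, and note that $\Sigma_X=I_d$.

\emph{Condition \eqref{eq:b1}.} We use Theorem~1.1 of \citet{bvh}: if a centered Gaussian symmetric matrix $H$ has independent entries on and above the diagonal, then
\begin{equation}\label{eq:bvh}
 (\E\opnorm H)^2\lesssim\max_l\sum_m\E H_{lm}^2+\max_{l,m}\E H_{lm}^2\,\log d .
\end{equation}
By Wick's formula, the entries of our $H$ on and above the diagonal are uncorrelated, hence independent. The same formula gives
\[
 \E H_{lm}^2\le(1+\one_{l=m})\sum_{i\in\mathbb Z}(\phi_l\phi_m)^{|i|}\le2(1+\one_{l=m})\min\{t_l,t_m\}.
\]
Hence $\nu^2\le4t_{\max}$ and $w^2\lesssim\sum_lt_l+t_{\max}\log d$. Since $\tau=n/N$, the term of \eqref{eq:b1} containing $\tau$ is at most $n/2$ for large $C_1$. The other terms sum to at most $n/2$ for large $C_2$.

\emph{Condition \eqref{eq:b2}.} Each coordinate of $\sum_{i\le k}V_i$ is a polynomial of degree at most $p+1$ in Gaussian variables. By Gaussian hypercontractivity, its $L^4$ norm is at most $3^{(p+1)/2}$ times its $L^2$ norm. Minkowski's inequality gives $\kappa\le3^{(p+1)/2}$. By \eqref{eq:mustat}, $\mu_4\le3^{(p+1)/2}N^{-1/4}r_\delta(\Sigma)$, which suffices for large $C_1$.

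\emph{Condition \eqref{eq:b3}.} By the Markov property, the mutual information between $Z_{1:t}$ and $Z_{t+k:n}$ is at most that between $X_t$ and $X_{t+k}$. The latter equals $-\frac12\sum_l\log(1-\phi_l^{2k})$, which is at most $de^{-2k/t_{\max}}$ when $k\ge t_{\max}$. Pinsker's inequality gives $\bar\beta\le N\sqrt d\,e^{-n/(Nt_{\max})}$. This is at most $c\e^5\delta$ once $C_2$ is large enough in terms of $C_1$, $\e$ and $\delta$.
\end{proof}

\end{document}
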